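# Balanced Group Convolution Networks: Nearly Sharp Approximability Estimates in Terms of Depth and Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group convolution with $N$ groups divides the cost of a convolutional layer by $N$. Lee, Park, and Lee (2023) estimated its error as an approximation of the standard convolution and improved the estimate with balanced group convolution (BGC). Their analysis concerns one linear layer. We determine how much more can be gained from depth, ReLU activations, and other wirings. The target is a Gaussian pointwise convolution on $n\ge N^{3/2}$ channels. The networks have depth $L$, width $O(n)$, and a mean squared Jacobian at most $\Lambda$ times that of the target. Up to logarithmic factors, the largest fraction of the output energy that they reproduce is
$$\min\Big\{1,\ \frac{L^2}{N},\ \frac LN+\sqrt{\frac{\Lambda L}{n}}\Big\}.$$
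BGC attains this rate. Shuffled and learnable group convolutions cannot exceed it, even with arbitrary real weights.

**Keywords:** Group convolution, Approximability estimate, Lower bound, Sensitivity

## 1. Introduction

The cost of a convolutional layer grows quadratically with the number $n$ of channels. Group convolution (GC) reduces it by splitting the channels into $N$ groups that do not interact (Krizhevsky et al., 2012). Several variants restore some interaction, either by shuffling the channels (Zhang et al., 2018) or by learning the groups (Huang et al., 2018; Wang et al., 2019).

Lee et al. (2023) proposed to judge such layers by their *approximability*: the optimal mean squared error in reproducing a random standard convolution. They also introduced BGC, in which each group additionally receives the mean of all groups. For Gaussian pointwise convolutions, their bounds on the relative error are $1-1/N$ for GC and $(1-1/N)^2$ for BGC. They gave no lower bounds, and noted that the other variants had no approximation theory.

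These estimates suggest that a layer recovers about $1/N$ of the target, so that about $N$ layers are needed to recover all of it. Parameter counting does not justify this for ReLU networks, which can read many digits from one weight (Bartlett et al., 2019). Reading digits, however, tends to make a network very sensitive to its input. This leads to the following question.

> *How far can the estimates for GC and BGC be improved by deep nonlinear networks, and how much sensitivity does the improvement require?*

We answer it up to logarithmic factors. Let $\Lambda$ bound the normalized mean squared Jacobian of the network, and put
$$\Gamma(L,\Lambda)=\min\Big\{1,\ \frac{L^2}{N},\ \frac LN+\sqrt{\frac{\Lambda L}{n}}\Big\}.\tag{1.1}$$
Our contributions are the following.

- For all the variants above, networks of depth $L$ have relative error at least $1-C\,\Gamma(L,\Lambda)\log N$ (Theorem 3.4). No restriction is placed on the size or precision of the weights.
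- BGC networks of depth $O(L\log^2 n)$ achieve relative error at most $1-\Gamma(L,\Lambda)+1/n$ (Theorem 3.6).
- The depth needed to replace one standard layer is therefore $\min\{N,\sqrt N+n/\Lambda\}$, up to logarithmic factors (Corollary 3.8).

Section 2 fixes the setting, and Section 3 contains the results and their proofs. Section 4 relates them to earlier work, and Section 5 describes what remains open.

## 2. Group convolution networks

Let $N\ge2$ divide $n$, and write $b=n/N$. We assume throughout that $b\ge\sqrt N$. We consider pointwise ($1\times1$) convolutions, which are the layers that Lee et al. replace in ResNeXt and MobileNetV2. Such a convolution is a matrix $W\in\mathbb R^{n\times n}$ acting on the channel vector $x$ of a pixel.

A BGC layer with bias maps $z=(z^1,\dots,z^N)$ to $y=(y^1,\dots,y^N)$ by
$$y^k=A^kz^k+\bar A^k\bar z+c^k,\qquad \bar z=\frac1N\sum_{l=1}^Nz^l .$$
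GC is the case $\bar A^k=0$. A *network of depth $L$* is a map
$$f=B_L\circ\sigma\circ B_{L-1}\circ\cdots\circ\sigma\circ B_1:\mathbb R^n\to\mathbb R^n,$$
where the $B_\ell$ are affine, $\sigma(z)=\max\{z,0\}$ acts entrywise, and the hidden layers have $tn$ channels. The expansion factor $t$ is a fixed integer, at least an absolute constant determined in Section 3.1. The letters $C,c$ denote positive constants that depend only on $t$.

**Assumption 2.1.** The entries of $W$ are independent $\mathcal N(0,1/n)$ variables, and $x\sim\mathcal N(0,I_n)$ is independent of $W$.

This is a special case of the assumptions of Lee et al., normalized so that $\mathbb E\|Wx\|^2=\mathbb E\|W\|_F^2=n$.

**Assumption 2.2.** Each layer $B_\ell$ ranges over a fixed union of at most $N^{3tn}$ linear spaces of affine maps, each of dimension at most $3t^2n^2/N$.

GC, BGC, and GC with a fixed shuffle need only one space per layer. If each group learns which $1/N$ of the inputs to read, there are at most $(eN)^{tn}$ choices. If each input and output channel learns its group, within the stated weight budget, there are at most $N^{2tn}$. Thus Assumption 2.2 covers all the variants in Section 1.

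We define the *sensitivity* of a network and the *approximability* of a class of networks of depth $L$ by
$$\operatorname{Sens}(f)=\frac1n\mathbb E_x\|\nabla f(x)\|_F^2,\qquad 
\mathcal E(L,\Lambda)=\frac1n\,\mathbb E_W\Big[\inf_{\operatorname{Sens}(f)\le\Lambda}\mathbb E_x\|Wx-f(x)\|^2\Big].$$
The target has expected sensitivity $1$, and a $\sqrt\Lambda$-Lipschitz network has sensitivity at most $\Lambda$.

The quantity $\mathcal E(1,\infty)$ is the normalized measure of Lee et al. It equals $1-1/N$ for GC and $1-2/N$ for BGC, because their matrices form linear spaces of dimensions $n^2/N$ and $2n^2/N$. For a single layer, their estimates thus leave almost no room for improvement.

## 3. Main results

We first show that BGC networks can perform two kinds of matrix–vector products in few layers. We then prove the lower and upper estimates and deduce the required depth.

### 3.1. Packed arithmetic with the intergroup mean

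A *register* holds $b$ real numbers in every group. Each number $z$ is stored in two channels as $\sigma(z)$ and $\sigma(-z)$. One BGC layer can overwrite the registers of a group with any affine function of its own registers, their positive parts, and the sums of the registers over all groups. The function may differ between groups.

We call a bounded number of layers a *step*. One step suffices to take entrywise maxima, minima, or absolute values. One step also suffices to *broadcast* $O(b)$ numbers held by prescribed groups: the holders write them into distinct slots of otherwise zero registers, which are then summed. All procedures below use an absolute constant number of registers, and we require $t$ to be at least twice that number.

Write $\operatorname{cl}(z)=\min\{1,\sigma(z)\}$ and $\{z\}=z-\lfloor z\rfloor$. We use three standard entrywise operations.

- **(P1)** If $\beta\in\{0,1\}$ and $0\le\alpha\le A$, then $\alpha\beta=\sigma(\alpha-A(1-\beta))$. For integers $z$ and $j$, we have $\mathbf 1[z=j]=\sigma(1-|z-j|)$.
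- **(P2)** Let $z\in[0,2^s)$ satisfy $\{z\}\le1-\delta$. For $j=s-1,\dots,0$, set $\beta_j=\operatorname{cl}(1+(z-2^j)/\delta)$ and replace $z$ by $z-2^j\beta_j$. This produces the binary digits of $\lfloor z\rfloor$, one per step. For integers we take $\delta=1$.
- **(P3)** Let $z\in[0,2^s]$. Replacing $z$ by $\min\{z,2^j-z\}$ for $j=s,\dots,0$ produces $\operatorname{dist}(z,\mathbb Z)$.

Fix integers $1\le N'\le N$ and $1\le p\le\sqrt{N'}$, and put $n'=N'b$. Vectors in $\mathbb R^{n'}$ are held by the first $N'$ groups. We split these groups into $J=\lceil N'/p\rceil$ *zones* of at most $p$ groups. We also split the $b$ channels of every group into $m=\lceil b/p\rceil$ *packs* of at most $p$ channels. Since $p\le b$, we have
$$pm\le2b,\qquad p\le J\le 2N'/p .$$
The channels of a pack $\mu$ are denoted by $\mu(0),\dots,\mu(p-1)$, and terms belonging to missing channels are omitted.

Let $\Omega=[\omega_{ij}]\in\mathbb Z^{n\times n'}$ be fixed. Suppose that $|\omega_{ij}|<2^q$ and $n\le2^q$, and put $Q=2^{3q}$. In the next two proofs we assume $\omega_{ij}\ge0$, since the positive and negative parts of $\Omega$ can be processed separately.

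The first lemma treats dense integer vectors by Kronecker substitution.

**Lemma 3.1.** *A BGC network of depth $O(qN'/p)$ computes $\Omega v$ for all $v\in\{0,\dots,2^q-1\}^{n'}$.*

*Proof.* Each input pack $\mu$ forms the integer $V_\mu=\sum_s v_{\mu(s)}Q^s$. A zone has at most $2b$ packs, so their values can be broadcast in one step. Going through the zones, each output channel $i$ accumulates
$$Z_i=\sum_\mu\Big(\sum_s\omega_{i,\mu(s)}Q^{p-1-s}\Big)V_\mu$$
in $O(J)$ steps. The numbers in parentheses are weights of the network.

Expand $Z_i$ in powers of $Q$. Each coefficient is a sum of at most $n$ products smaller than $2^{2q}$, so it is smaller than $Q$. The coefficients are therefore the base-$Q$ digits of $Z_i<Q^{2p}$. The coefficient of $Q^{p-1}$ is $(\Omega v)_i$. By (P2), all channels extract it in parallel in $O(qp)$ steps. ∎

A single noninteger entry of $v$ can corrupt every $Z_i$. The second lemma handles a few real entries separately, by looking up the corresponding columns of $\Omega$.

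**Lemma 3.2.** *Let $\kappa\ge1$ be an integer. A BGC network of depth $O(q\kappa N'/p)$ computes $\Omega r$ from $(a,r)$ whenever $a\in\{0,1\}^{n'}$ has at most $\kappa$ ones in each zone and $0\le r\le a$ entrywise.*

*Proof.* For each output pack $\mu$ and each input channel $j$, define the constant
$$T_{\mu j}=\sum_s\omega_{\mu(s),j}\,Q^s<Q^p .$$

We process the zones in turn. The groups of the current zone broadcast their numbers of ones. Each channel $j$ of the zone then obtains its rank $\rho_j=\sum_{j'\le j}a_{j'}$, where the sum runs over the zone.

For $\nu=1,\dots,\kappa$, we perform the following *lookup*. Using (P1), form $\zeta_j=a_j\mathbf 1[\rho_j=\nu]$ in the zone and $\zeta_j=0$ elsewhere. At most one channel $j^*$ has $\zeta_{j^*}=1$. By summing over groups, every group receives:

- the unit vector $\xi\in\mathbb R^b$ giving the position of $j^*$ in its group;
- the index $g\in\{1,\dots,p\}$ of that group in the zone;
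- the value $\alpha=\sum_jr_j\zeta_j=r_{j^*}$.

All three are zero if there is no such channel.

Each group arranges the constants $T_{\mu j}$, for its own packs $\mu$ and all $j$ in the zone, in a matrix. Rows are indexed by pairs $(g',\mu)$, where $g'$ is the group of $j$. Columns are indexed by the position of $j$ in that group. This matrix has at most $2b$ rows and $b$ columns, so it can be applied to $\xi$ in one step. Multiplying entry $(g',\mu)$ of the result by $\mathbf 1[g=g']$ and summing over $g'$ gives $T_{\mu j^*}$, or zero if there is no $j^*$. The group appends these $m$ integers to a buffer, each with a copy of $\alpha$.

After every $p$ lookups, and after the last one, we empty the buffer. It holds at most $pm\le2b$ integers, so (P2) extracts all their bits in parallel in $O(qp)$ steps. As each bit appears, it is multiplied by its $\alpha$ using (P1). It is then added, with the appropriate power of two, to its output channel. Hence each lookup adds $r_{j^*}\omega_{ij^*}$ to output $i$, and the total is $\Omega r$.

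There are $J\kappa$ lookups of $O(1)$ steps each, and the buffer is emptied $\lceil J\kappa/p\rceil$ times. The depth is $O(q(J\kappa+p))=O(q\kappa N'/p)$. ∎

### 3.2. Approximability estimates

We use the following known facts.

- **(F1)** If $\pi_1,\dots,\pi_M$ are polynomials of degree at most $L$ in $P\le M$ variables, then $(\mathbf 1[\pi_i>0])_{i\le M}$ takes at most $2(2eML/P)^P$ values. This is Warren's bound in the form of Anthony and Bartlett (1999, Theorem 8.3).
- **(F2)** Let $g$ be a centered Gaussian vector with covariance at most $s^2I$. Let $T\ni0$ be a subset of the unit ball with covering numbers $\mathcal N(T,\epsilon)$, and put $Z=\sup_{a\in T}\langle g,a\rangle$. Dudley's inequality and the Gaussian Poincaré inequality (see Boucheron et al., 2013) give
$$\mathbb EZ\le Cs\int_0^1\sqrt{\log\mathcal N(T,\epsilon)}\,d\epsilon,\qquad \operatorname{Var}Z\le s^2.$$
- **(F3)** An $n\times n$ standard Gaussian matrix $X$ satisfies $\mathbb E\|X\|_{\rm op}^2\le Cn$ (see Vershynin, 2018, Section 4.4).

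The next lemma follows Dudley's (1978) method of bounding packing numbers by counting sign patterns.

**Lemma 3.3.** *Let $\mathcal A\ne\emptyset$ be contained in a union of at most $e^H$ images of $\mathbb R^P$ under polynomial maps of degree at most $L$. If $g$ is a centered Gaussian vector with covariance at most $s^2I$, then*
$$\mathbb E\operatorname{dist}(g,\mathcal A)^2\ge\mathbb E\|g\|^2-Cs^2\big(H+P\log(2L)\big).$$

*Proof.* Let $T_0=\{a/\|a\|:a\in\mathcal A\setminus\{0\}\}$. Suppose that $T_0$ contains $K\ge2$ points at mutual distances at least $\epsilon\in(0,1]$. A uniformly random hyperplane through the origin separates two given ones with probability at least $\epsilon/\pi$. By the union bound, some
$$M=P+\lceil2\pi\epsilon^{-1}\log K\rceil$$
hyperplanes separate all pairs. Applying (F1) to each polynomial image gives $K\le2e^H(2eML/P)^P$.

Put $z=(\log K)/P$. Then $M/P\le7(1+z)/\epsilon$, and hence
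$$z\le H/P+\log(28eL/\epsilon)+\log(1+z).$$
Since $\log(1+z)\le1+z/2$, we obtain $\log K\le2H+CP\log(2L/\epsilon)$.

A maximal separated set is a cover. Thus (F2), applied to $T=T_0\cup\{0\}$, yields $\mathbb EZ^2\le Cs^2(H+P\log(2L))$. Finally, every $a\in\mathcal A$ satisfies
$$\|g-a\|^2\ge\|g\|^2-2\|a\|Z+\|a\|^2\ge\|g\|^2-Z^2 .\qquad∎$$

The main idea of the lower bound is as follows. If a network of small sensitivity approximates $W$, then so does the average of a few of its Jacobians. These Jacobians share the same weights, so each additional one is described by only one bit per neuron.

**Theorem 3.4.** *Under Assumptions 2.1 and 2.2, for all $L\ge1$ and $\Lambda>0$,*
$$\mathcal E(L,\Lambda)\ge1-C\Big(\frac{L\log(2L)}N+\sqrt{\frac{\Lambda L}n}\Big),\tag{3.1}$$
$$\mathcal E(L,\infty)\ge1-C\,\frac{L^2\log N}N.\tag{3.2}$$
*In particular, $\mathcal E(L,\Lambda)\ge1-C\,\Gamma(L,\Lambda)\log N$.*

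*Proof.* Put $P=3t^2Ln^2/N$. Since $\log N\le\sqrt N\le b$, there are at most $N^{3tnL}\le e^P$ ways to choose a linear space for every layer. For each choice, all weights and biases are linear functions of a parameter $\theta\in\mathbb R^P$.

We first prove (3.1). Fix $W$ and a network $f$ with $\operatorname{Sens}(f)\le\Lambda$. As $f$ is Lipschitz, Gaussian integration by parts gives $\mathbb E[f(x)x^{\rm T}]=\mathbb E\nabla f$. The coordinates of $x$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\mathbb E_x\|Wx-f(x)\|^2\ge\|W-\mathbb E\nabla f\|_F^2.\tag{3.3}$$
Let $x^{(1)},\dots,x^{(M)}$ be independent copies of $x$, and put $Y=\frac1M\sum_i\nabla f(x^{(i)})$. Then
$$\mathbb E\|W-Y\|_F^2\le\|W-\mathbb E\nabla f\|_F^2+\frac{n\Lambda}M.\tag{3.4}$$

For almost every $x$, we have $\nabla f(x)=A_LD_{L-1}A_{L-1}\cdots D_1A_1$. Here $A_\ell$ is the linear part of $B_\ell$, and $D_\ell$ is a diagonal $0$–$1$ matrix depending on $x$. Once the linear spaces and the diagonal matrices of all $M$ samples are fixed, $Y$ is a polynomial of degree at most $L$ in $\theta$. Hence $Y$ lies almost surely in a set $\mathcal A_M$ that is a union of at most $e^P2^{MtnL}$ polynomial images and depends on neither $W$ nor $f$. By (3.3) and (3.4),
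$$\mathbb E_x\|Wx-f(x)\|^2\ge\operatorname{dist}(W,\mathcal A_M)^2-\frac{n\Lambda}M .$$
We take the infimum over $f$ and apply Lemma 3.3 with $g=W$ and $s^2=1/n$. This gives
$$\mathcal E(L,\Lambda)\ge1-C\,\frac{P\log(2L)+MnL}{n^2}-\frac\Lambda M.$$
The choice $M=\lceil\sqrt{\Lambda n/L}\rceil$ proves (3.1).

For (3.2), we use the layerwise counting of Bartlett et al. (2019). We may assume $L\le N/(3t)$, since otherwise the claim is trivial for large $C$. Then $P\le tn^2$.

Let $X$ have $n$ independent copies of $x$ as columns. Let $\mathcal A_X$ be the set of all matrices $f(X)$, where $f$ acts columnwise. Fix $X$ and the linear spaces. On a set of parameters where the activation patterns of the earlier layers are constant, the $tn^2$ preactivations of the next hidden layer are polynomials of degree at most $L$ in $\theta$. By (F1), their signs divide this set into at most
$$2(2etn^2L/P)^P\le(4N)^P$$
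parts. Thus $\mathcal A_X$ is contained in a union of at most $e^P(4N)^{PL}$ polynomial images of degree at most $L$.

Given $X$, the matrix $WX$ is Gaussian with covariance at most $(\|X\|_{\rm op}^2/n)I$, and $\mathbb E_W\|WX\|_F^2=\|X\|_F^2$. Lemma 3.3 and (F3) give
$$n^2\,\mathcal E(L,\infty)\ge\mathbb E_X\mathbb E_W\operatorname{dist}(WX,\mathcal A_X)^2\ge n^2-CPL\log N,$$
which is (3.2).

The last assertion is trivial if $\Gamma=1$. Otherwise $L<N$, and it follows from (3.1) and (3.2). ∎

We turn to the matching construction. Lemma 3.1 needs integer inputs, but sharp rounding has very large sensitivity. We therefore round by a staircase whose ramps have relative width $\eta$, which multiplies the sensitivity by $O(1/\eta)$. The few channels that fall on a ramp are passed to Lemma 3.2.

**Lemma 3.5.** *Let $N'$, $p$, and $n'$ be as in Section 3.1, and let $x'$ consist of the first $n'$ entries of $x$. Let $0<\varepsilon\le1$ and $\lambda=\log(n/\varepsilon)$. For every $W'\in\mathbb R^{n\times n'}$ with $\|W'\|_F^2\le4n'$, there is a BGC network $f$ of depth at most $C\lambda^2N'/p$, depending only on $x'$, such that*
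$$\mathbb E_x\|W'x'-f(x)\|^2\le\varepsilon n,\qquad\operatorname{Sens}(f)\le257\,pb\,\frac{N'}N.$$

*Proof.* Let $h$ be the largest power of two with $h\le\varepsilon/(16n)$. Put
$$G=h^{-2},\qquad R=2n/h,\qquad\eta=\frac1{32pb},\qquad\delta=2^{-\kappa}.$$
The integer $\kappa=O(\lambda)$ is chosen in Step 4 and satisfies $\delta\le\eta/4$. The index $j$ ranges over $1,\dots,n'$.

*Step 1: the staircase.* Round the entries of $W'/h$ toward zero to obtain an integer matrix $\Omega$. Define the continuous function
$$\phi(u)=\lfloor u\rfloor+\operatorname{cl}(\{u\}/\eta).$$
Let $u_j$ be $x_j/h+G$ clipped to $[\frac12,2G-\frac12]$, and set
$$\hat x_j=h(\phi(u_j)-G),\qquad y=h\Omega\hat x.$$
We have $\|h\Omega\|_F^2\le4n'$ and $|\hat x_j|\le1/h$, so $|y_i|\le R$.

*Step 2: three computations of $y$.* For $\tau\in\{1,2,3\}$, define
$$v_j=\lfloor u_j-\tau\eta\rfloor+1,\qquad a_j=\lfloor u_j+\tau\eta\rfloor-\lfloor u_j-\tau\eta\rfloor,\qquad r_j=\operatorname{cl}\Big(\frac{u_j-v_j}\eta\Big).$$
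Then $a_j\in\{0,1\}$ and $v_j-1+\tau\eta\le u_j<v_j+\tau\eta$. If $u_j<v_j$, then $\phi(u_j)=v_j$ and $r_j=0$. If $u_j\ge v_j$, then $\phi(u_j)=v_j+r_j$ and $a_j=1$. Hence $0\le r\le a$ and
$$y=h^2(\Omega v+\Omega r-G\Omega\mathbf 1).\tag{3.5}$$
The network evaluates the floors by (P2). It then evaluates (3.5) by Lemmas 3.1 and 3.2 with $q=O(\lambda)$. Call the result $F_\tau(x)$.

Put $d_j=\operatorname{dist}(u_j,\mathbb Z)$. We have $\operatorname{dist}(u_j\pm\tau\eta,\mathbb Z)\ge|d_j-\tau\eta|$, and $a_j=1$ implies $d_j\le3\eta$. Therefore $F_\tau=y$ whenever both of the following conditions hold:

(i) $|d_j-\tau\eta|\ge\delta$ for all $j$;

(ii) each zone has at most $\kappa$ channels with $d_j\le3\eta$.

*Step 3: suppressing the wrong values.* Using (P3) and one broadcast per zone, the network computes
$$\psi_\tau=\sum_j\sigma\Big(2-\frac{|d_j-\tau\eta|}\delta\Big),\qquad\psi_0=\sum_{\text{zones }S}\sigma\Big(\sum_{j\in S}\operatorname{cl}\big(4-\tfrac{d_j}\eta\big)-\kappa\Big),$$
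and $\chi_\tau=\sigma(1-\psi_0-\psi_\tau)$ for $\tau=1,2,3$. If (i) fails, then $\psi_\tau\ge1$. If (ii) fails, then $\psi_0\ge1$. So $\chi_\tau>0$ implies $F_\tau=y$.

The output of the network is
$$f_i=\max_\tau\min\{\sigma(F_{\tau,i}),R\chi_\tau\}-\max_\tau\min\{\sigma(-F_{\tau,i}),R\chi_\tau\}.$$
Terms with $\chi_\tau=0$ vanish, so we may replace every $F_\tau$ by $y$ in this formula. Put $\psi_*=\min\{\psi_1,\psi_2,\psi_3\}$ and $\chi=\max_\tau\chi_\tau=\sigma(1-\psi_0-\psi_*)$. Then, for every $x$,
$$f_i=\max\{-R\chi,\ \min\{y_i,R\chi\}\}.\tag{3.6}$$
In particular, the steep intermediate functions do not enter the derivative of $f$. The total depth is $O(q\kappa N'/p)=O(\lambda^2N'/p)$.

*Step 4: the cutoff is negligible.* The density of $x_j/h$ is unimodal and bounded by $1$. The sum of a unimodal density over a translate of $\mathbb Z$ is at most its integral plus its maximum. Thus $\{x_j/h\}$ has density at most $2$. Clipped channels have $d_j=\frac12$, so $\mathbb P(d_j\in I)\le4|I|$ for every interval $I\subset[0,\frac12)$.

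The event $\psi_0>0$ requires more than $\kappa$ channels of one zone with $d_j<4\eta$. The event $\psi_*>0$ requires a value $d_j$ in each of the three disjoint intervals $(\tau\eta-2\delta,\tau\eta+2\delta)$, and these values belong to three different channels. By independence,
$$\mathbb P(\psi_0>0)\le n(16\eta pb)^\kappa=n\delta,\qquad\mathbb P(\psi_*>0)\le(16n\delta)^3.$$

The partial derivatives of $\psi_0$ and $\psi_*$ are bounded by $1/(h\eta)$ and $1/(h\delta)$, respectively. They vanish almost everywhere on the corresponding zero sets. Since $1/\eta\le32n$,
$$\mathbb P(\chi<1)+\mathbb E\|\nabla\chi\|^2\le n\delta\Big(1+\frac{2n}{h^2\eta^2}\Big)+(16n\delta)^3\Big(1+\frac{2n}{h^2\delta^2}\Big)\le\frac{Cn^4\delta}{h^2}.$$
This is why three computations are used: the probability $O(\delta^3)$ outweighs the squared slope $O(\delta^{-2})$. Choosing $\kappa=\lceil C\lambda\rceil$ with $C$ large gives $\delta\le\eta/4$ and
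$$R^2\big(\mathbb P(\chi<1)+\mathbb E\|\nabla\chi\|^2\big)\le\frac\varepsilon{9n}.\tag{3.7}$$

*Step 5: sensitivity and error.* The derivative of $\hat x_j$ equals $1/\eta$ with probability at most $2\eta$, and it is zero otherwise. Hence $\mathbb E\|\nabla y\|_F^2\le4n'\cdot2/\eta=256\,pb\,n'$. By (3.6), $\nabla f_i$ equals $\nabla y_i$ or $\pm R\nabla\chi$ almost everywhere. With (3.7), this gives
$$\operatorname{Sens}(f)\le256\,pb\,\frac{N'}N+R^2\,\mathbb E\|\nabla\chi\|^2\le257\,pb\,\frac{N'}N.$$

We have $|x_j-\hat x_j|\le h$ if $|x_j|\le1/(2h)$, and $|x_j-\hat x_j|\le|x_j|$ otherwise. So $\mathbb E(x_j-\hat x_j)^2\le h^2+4h^2\,\mathbb Ex_j^4=13h^2$. Writing
$$W'x'-f=(W'-h\Omega)x'+h\Omega(x'-\hat x)+(y-f),$$
we conclude that
$$\mathbb E\|W'x'-f\|^2\le3\big(n^2h^2+52n^2h^2+nR^2\,\mathbb P(\chi<1)\big)\le\varepsilon n.\qquad∎$$

It remains to choose how many input groups to process and how tightly to pack them.

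**Theorem 3.6.** *Under Assumption 2.1, let $L\ge1$ and $4\le\Lambda\le\infty$. For BGC networks of any depth $L'\ge CL\log^2n$,*
$$\mathcal E(L',\Lambda)\le1-\Gamma(L,\Lambda)+\frac1n.$$

*Proof.* Write $\Gamma=\Gamma(L,\Lambda)$ and put $N'=\lceil\Gamma N\rceil$. Since $\Gamma N\ge1$, we have $N'\le2\Gamma N$. Let $W'$ consist of the first $n'=N'b$ columns of $W$. If $f$ depends only on $x'$, the remaining columns add exactly $n-n'\le n(1-\Gamma)$ to the expected squared error.

The variable $Y=\|W'\|_F^2/n'$ has mean $1$ and variance $2/(nn')$. When $Y>4$, we take $f=0$. Since $Y\le\frac49(Y-1)^2$ on this event, its contribution to the error is
$$n'\,\mathbb E\big[Y\mathbf 1_{Y>4}\big]\le\frac8{9n}\le\frac12.\tag{3.8}$$
When $Y\le4$, it suffices to find a network of depth $O(L\log^2n)$ and sensitivity at most $\Lambda$ with $\mathbb E_x\|W'x'-f\|^2\le\frac12$. Idle layers then bring the depth to $L'$. Put $C_1=5000$.

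Suppose that $N'\le C_1L$. We broadcast $x^1,\dots,x^{N'}$ in turn and let each group accumulate its part of $W'x'$. This is exact, has depth $O(L)$, and has sensitivity at most $4$.

Suppose that $N'>C_1L$, and put $p=\lfloor N'/(C_1L)\rfloor\ge1$. Then $N'/p\le2C_1L$. Also $p\le\sqrt{N'}$, because $N'\le2L^2$. Lemma 3.5 with $\varepsilon=1/(2n)$ gives a network with the required depth and error.

By (1.1), $N'\le2L+2N\sqrt{\Lambda L/n}$. As $2L\le N'/2$, it follows that $N'\le4N\sqrt{\Lambda L/n}$. Therefore
$$\operatorname{Sens}(f)\le\frac{257\,b\,N'^2}{C_1LN}\le\frac{257\cdot16}{C_1}\,\Lambda\le\Lambda.\qquad∎$$

**Remark 3.7.** The two theorems also match at equal depth. For BGC networks, all $L\ge1$, and $\Lambda\ge4$,
$$\frac{c\,\Gamma(L,\Lambda)}{\log^4n}\le1-\mathcal E(L,\Lambda)\le C\,\Gamma(L,\Lambda)\log N.$$
If $L\ge C\log^2n$, apply Theorem 3.6 with $L_1=\lfloor L/(C\log^2n)\rfloor$. Then use $\Gamma(L_1,\Lambda)\ge(L_1/L)^2\,\Gamma(L,\Lambda)$ and $\Gamma(L_1,\Lambda)\ge1/N\ge2/n$.

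For smaller $L$, we have $\Gamma\le C\log^4n/N$. We use the block diagonal part of $W$ when $\|W\|_F^2\le4n$, and zero otherwise. By (3.8) with $n'=n$, this gives $1-\mathcal E\ge1/(2N)$.

### 3.3. Computational cost

A BGC network of depth $L$ has $\Theta(Ln^2/N)$ weights, so its arithmetic cost is determined by its depth.

**Corollary 3.8.** *Let $1/n\le\varepsilon\le1/2$ and $4\le\Lambda\le\infty$, and put $L_0=\min\{N,\sqrt N+n/\Lambda\}$. The least depth $L^*$ at which BGC networks achieve $\mathcal E(L^*,\Lambda)\le\varepsilon$ satisfies*
$$\frac{cL_0}{\log N}\le L^*\le CL_0\log^2n.$$
*The lower bound holds for every class satisfying Assumption 2.2.*

*Proof.* We have $\Gamma(\lceil L_0\rceil,\Lambda)=1$, so Theorem 3.6 gives the upper bound. Estimate (3.1) forces $L^*\ge c\min\{N/\log N,\ n/\Lambda\}$, and (3.2) forces $L^*\ge c\sqrt{N/\log N}$. Together they give the lower bound. ∎

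Ignoring logarithmic factors, we obtain three regimes.

| Sensitivity | Depth | Number of weights |
|---|---|---|
| $4\le\Lambda\le n/N$ | $N$ | $n^2$ |
| $n/N\le\Lambda\le n/\sqrt N$ | $n/\Lambda$ | $n^3/(N\Lambda)$ |
| $\Lambda\ge n/\sqrt N$ | $\sqrt N$ | $n^2/\sqrt N$ |

In particular, a network that halves the error with fewer than $cN/\log N$ layers has Lipschitz constant at least $c\sqrt{n/L}$, although the target has expected operator norm $O(1)$.

## 4. Comparison with existing works

| Work | Approximant | Result |
|---|---|---|
| Lee et al. (2023) | One linear GC or BGC layer | Error at most $1-1/N$ or $(1-1/N)^2$ |
| Frerix and Bruna (2019) | Products of Givens rotations | A typical orthogonal matrix needs $\Omega(n^2/\log n)$ factors |
| Chen et al. (2026) | Diagonal plus rank-$r$ factors | A Gaussian matrix needs $\Theta(n/r)$ factors |
| This paper | ReLU networks of BGC layers | Error determined at every depth and sensitivity $\Lambda\ge4$, up to logarithmic factors in $1-\mathcal E$ |

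The work of Chen et al. is closest in architecture, since a square BGC layer is block diagonal plus rank $n/N$. Their network constructions use the activation in its linear regime, and their count $n/r$ corresponds to our first regime. Corollary 3.8 shows that for BGC this count persists, up to a logarithm, until the sensitivity reaches about $n/N$, and that it fails beyond that point.

Several of our tools are known.

- Bit extraction and the counting behind (3.2) are due to Bartlett et al. (1998, 2019).
- Kronecker substitution is classical (see von zur Gathen and Gerhard, 2013).
- Vardi et al. (2022) pack activations into single neurons to reduce width, without reducing the number of parameters.
- Lu et al. (2021) combine shifted copies of a network to repair the regions where rounding fails.
- The sampling step (3.4) is Maurey's empirical method (Pisier, 1981).
- Zhang and Kileel (2023) give covering bounds for polynomial images related to Lemma 3.3.

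To our knowledge, the dependence on sensitivity is new in both directions. This comprises the lower bound (3.1) and the construction in Lemmas 3.2 and 3.5 that attains it.

Estimate (3.1) resembles the law of robustness conjectured by Bubeck et al. (2021) and proved for polynomially bounded parameters by Bubeck and Sellke (2021). That law bounds the Lipschitz constant of a model fitted to noisy labels. Here the target is noiseless and linear, the weights are unbounded, and the bound applies to the average Jacobian.

## 5. Conclusion

We determined, up to logarithmic factors, how far the approximability estimates of Lee et al. can be improved for pointwise convolutions. Each layer of a network of small sensitivity recovers about $1/N$ of the target, whichever of the variants is used. Larger sensitivity buys an additional fraction $\sqrt{\Lambda L/n}$, until the total reaches $\min\{1,L^2/N\}$. The intergroup mean provides enough communication to attain this entire trade-off.

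The results have three limitations. First, the construction uses weights with $O(p\log n)$ bits, so it saves arithmetic operations but not bit operations. Second, we have not treated kernels with spatial extent. Third, the upper estimate loses powers of $\log n$. When $N$ is fixed, $n\to\infty$, and the sensitivity is unrestricted, we know only that the required depth lies between $c\sqrt{N/\log N}$ and $CN$.
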